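\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,natbib,amsfonts,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}_r}
\newcommand{\Gh}{\hat{\mathcal{G}}_{\hat r}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{An Exact Comparison Theorem for Optimal Stopping Problems of Spectrally Negative Jump Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when one spectrally negative jump diffusion has a larger perpetual stopping value than another for every nondecreasing payoff, whatever the shape of the stopping region. The coefficients are continuous and state dependent, volatility is positive, and the jump intensity is bounded. If the jumps of the first process have a decreasing hazard rate and the two jump kernels are ordered by hazard rate, then two pointwise inequalities are necessary and sufficient. One of them compares variance per unit of a jump risk adjusted discount rate. The decreasing hazard rate condition cannot be weakened. When the drift has slope at most the discount rate, we obtain the exact amount of Brownian variance that must accompany a rise in jump intensity if no value is to fall. We also treat local volatility models with two-sided L\'evy jumps whose density is log-convex on each half-line. For arithmetic dynamics, and for geometric dynamics growing no faster than the discount rate, we prove that volatility increases the value for every continuous payoff.
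\end{abstract}

\section{Introduction}

Perpetual American options and irreversible investment opportunities are valued by solving optimal stopping problems. One of the main conclusions drawn from such problems is that risk makes waiting more valuable and so enlarges the region where the decision is postponed (see \citet{DP}). Since payoffs vary widely from one application to the next, one would like to know when this conclusion follows from the dynamics alone.

For continuous diffusions the matter is well understood. With a finite horizon, monotonicity in volatility rests on the convexity of the payoff (cf. \citet{BGW} and \citet{Hobson}). With an infinite horizon convexity of the payoff is not needed. \citet{Alvarez} gave weak conditions on the diffusion under which every $r$-excessive function is convex wherever it is $r$-harmonic, and deduced that volatility increases the value and expands the continuation region.

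For jump diffusions the comparison results known to us restrict the payoff. Those of \citet{Pham}, \citet{HH} and \citet{ET} concern convex contracts, and \citet{Bayraktar} proves convexity of the perpetual put price under level dependent volatility. \citet{AMR} consider spectrally negative jump diffusions and payoffs for which a single threshold is optimal. They assume that the integro-differential equation of the process has a smooth increasing solution $\psi$, and show that if $\psi$ is convex then both volatility and jump intensity increase the value. They stress that within this class the effect of risk is a property of the process and not of the payoff. A payoff as simple as a tiered subsidy, however, need not be convex and need not lead to a threshold rule. A jump may then carry the process out of the continuation region into states where the value is concave, and the arguments above do not apply.

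Our objective is to compare two such models over \emph{all} nondecreasing payoffs. Let $X$ have volatility $\sigma$, discount rate $r$ and increasing solution $\psi$, and let $\nu(x,dz)$ be its rate of jumps from $x$ into $dz$. Mark the characteristics of a second model by hats, and put
\begin{equation}\label{theta}
\theta(x)=r+\int\Big(1-\frac{\psi(z)}{\psi(x)}\Big)\nu(x,dz),\qquad
\hat\theta(x)=\hat r+\int\Big(1-\frac{\psi(z)}{\psi(x)}\Big)\hat\nu(x,dz).
\end{equation}
Both rates are computed with the same $\psi$. In the arithmetic and geometric L\'evy models, $\theta$ is the jump risk adjusted discount rate that \citet{AMR} introduced to match exercise thresholds. We assume that the jumps of $X$ satisfy a decreasing hazard rate condition and that the two kernels are ordered by hazard rate. We then prove that $X$ has the larger value for every nondecreasing payoff if and only if $\psi$ is $\hat r$-superharmonic for $\hat X$ and
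\[
\frac{\hat\sigma^2(x)}{\hat\theta(x)}\le\frac{\sigma^2(x)}{\theta(x)}\quad\text{for all }x.
\]
The decreasing hazard rate condition cannot be weakened. For every kernel violating it we construct two models which differ only in volatility and have the same $\psi$, together with a nondecreasing payoff for which the \emph{less} volatile model has the larger value at some state.

The theorem separates the two sources of risk. Suppose that the hazard rate condition holds and that $rx-\alpha(x)$ is nondecreasing, where $\alpha$ is the expected growth rate. Then volatility increases the value for every nondecreasing payoff. A rise in jump intensity alone never has this property, and we determine exactly how much additional variance restores it. By a different argument we also obtain monotonicity in volatility for all continuous payoffs in local volatility models with two-sided L\'evy jumps of log-convex density. This covers double exponential, variance gamma and tempered stable jumps.

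The main step is to use $\psi$ as the state variable. The generator then becomes a Volterra operator acting on the second derivative, with a positive kernel in which the drift does not appear. The positivity properties of Volterra equations that we use are classical (\citet{Friedman} and \citet{GLS}, Chapter 9), as is the penalty method (\citet{BL}). Log-convexity of the jump law has been used before to obtain convexity of scale functions and ruin probabilities in dividend problems; see \citet{KRS}, \citet{LR} and \citet{YYS}. Our treatment of two-sided jumps follows the route through ladder heights taken in that literature. For L\'evy processes, the inclusion between cones of excessive functions that underlies our comparisons is related to the wide sense subordination of \citet{Simon}.

Section 2 introduces the models and shows that $\psi$ always exists, which was left open in \citet{AMR}. Section 3 develops the Volterra equation. The comparison theorem and its sharpness are proved in section 4, and the comparative statics in section 5. Section 6 treats two-sided jumps, section 7 contains examples, and section 8 concludes.

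\section{The Setup and Basic Assumptions}

Let $\I=(a,b)\subseteq\R$. A \emph{model} consists of a discount rate $r>0$ and the following data.
\begin{itemize}
\item Continuous functions $\sigma>0$ and $\beta$ on $\I$ such that the diffusion $d\tilde X_t=\beta(\tilde X_t)dt+\sigma(\tilde X_t)dW_t$ does not reach $a$ or $b$ in finite time.
\item Measures $\nu(x,\cdot)$ on $\I$, concentrated on $(a,x]$, weakly continuous in $x$, and of constant total mass $\lambda\in[0,\infty)$.
\end{itemize}
The process $X$ moves like $\tilde X$ between the events of an independent Poisson process of rate $\lambda$. At an event it is sent from $x$ to a point with law $\nu(x,\cdot)/\lambda$. An atom at $x$ is allowed, so the rate of true jumps may depend on the state. The discounted generator is
\[
(\G h)(x)=\tfrac12\sigma^2(x)h''(x)+\beta(x)h'(x)+\int\big(h(z)-h(x)\big)\nu(x,dz)-rh(x).
\]
When the jumps have finite mean, the expected growth rate is
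\[
\alpha(x)=\beta(x)+\int(z-x)\,\nu(x,dz).
\]
In the notation of \citet{AMR}, $\beta=\tilde\alpha$ and $\nu(x,\cdot)/\lambda$ is the law of $x+\gamma(x,Z)$, where $Z$ is the jump mark.

A \emph{payoff} is a continuous function $g:\I\to[0,\infty)$. Its value is
\[
V(x)=\sup_\tau\E_x\big[e^{-r\tau}g(X_\tau);\ \tau<\infty\big]\in[0,\infty].
\]
Nonnegativity is no restriction, since $g$ and $g^+$ have the same value. Given a second model on $\I$, we say that $X$ \emph{dominates} $\hat X$ if $\hat V\le V$ on $\I$ for every nondecreasing payoff. The continuation regions then satisfy $\{\hat V>g\}\subseteq\{V>g\}$.

Our assumptions on the jumps are expressed through
\[
\kappa(x,z)=r+\nu(x,(a,z]),\qquad \hat\kappa(x,z)=\hat r+\hat\nu(x,(a,z]),\qquad z<x.
\]
Each is imposed only where stated.
\begin{description}
\item[(M)] For every $z$, the function $x\mapsto\nu(x,(a,z])$ is nonincreasing.
\item[(H)] For all $x<x'$, the function $z\mapsto\kappa(x',z)/\kappa(x,z)$ is nonincreasing on $(a,x)$.
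\item[(O)] For all $x$, the function $z\mapsto\hat\kappa(x,z)/\kappa(x,z)$ is nonincreasing on $(a,x)$.
\end{description}
Condition ({\bf M}) holds whenever $x+\gamma(x,z)$ is nondecreasing in $x$. It follows from ({\bf H}), because the ratio in ({\bf H}) tends to $1$ as $z\downarrow a$. If a jump subtracts a random amount $Z$ from $X$, or from $\ln X$, then ({\bf H}) says that $t\mapsto r+\lambda\mathbb{P}(Z\ge t)$ is log-convex on $(0,\infty)$. This is true for all $r$ and $\lambda$ when $Z$ has a decreasing hazard rate. Condition ({\bf O}) is the hazard rate order between the kernels, with discounting counted as a jump to $a$. It holds if $\hat\nu=s\nu$ with $0\le s\le\hat r/r$, and in particular if $\hat X$ has no jumps.

Write $\tau_d=\inf\{t\ge0:X_t\ge d\}$ and $R_qf(x)=\E_x\int_0^\infty e^{-qt}f(X_t)dt$. For $d\in\I$, let $\mathcal{D}_d$ be the class of bounded $C^1$ functions on $(a,d]$ that are piecewise $C^2$, with finitely many breakpoints. Statements about $\G h$ are understood away from the breakpoints. For $h\in\mathcal{D}_d$ and $X_0\le d$, It\^o's formula shows that
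\begin{equation}\label{ito}
e^{-r(t\wedge\tau_d)}h(X_{t\wedge\tau_d})-\int_0^{t\wedge\tau_d}e^{-rs}(\G h)(X_s)\,ds
\end{equation}
is a local martingale.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(A)] If $f\in C_b(\I)$ and $q>0$, then $R_qf\in C_b(\I)\cap C^2(\I)$ and $\mathcal{G}_qR_qf=-f$. Under {\rm({\bf M})}, $R_qf$ is nondecreasing whenever $f$ is.
\item[(B)] There is $\psi\in C^2(\I)$ with $\psi>0$, $\psi'>0$ and $\G\psi=0$. It satisfies $\E_x[e^{-r\tau_y}]=\psi(x)/\psi(y)$ for $x\le y$. Every $h\in\mathcal{D}_d$ with $\G h=0$ is a constant multiple of $\psi$ on $(a,d]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(A) We condition on the first Poisson event, as in \citet{Bayraktar}. This shows that $R_qf$ is the fixed point of the contraction
\[
h\mapsto\tilde R_{q+\lambda}\Big(f+\int h(z)\,\nu(\cdot,dz)\Big)
\]
on bounded Borel functions, where $\tilde R$ is the resolvent of $\tilde X$. The operator $\tilde R_{q+\lambda}$ maps $C_b$ into $C_b\cap C^2$ and solves the corresponding ordinary differential equation (\citet{BS}, Chapter II). It also preserves monotonicity, since two copies of $\tilde X$ can be made to coalesce when they meet. The contraction therefore preserves $C_b$, and under ({\bf M}) it preserves the nondecreasing functions when $f$ is nondecreasing. The claims follow.

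(B) If $h\in\mathcal{D}_d$ and $\G h=0$, then \eqref{ito} and the absence of upward jumps give
\begin{equation}\label{ratio}
h(x)=h(y)\,\E_x[e^{-r\tau_y}],\qquad x\le y\le d.
\end{equation}
Choose $f\in C_b$ vanishing on $(a,d]$ and positive on $(d,b)$. Then $R_rf$ is a strictly positive $C^2$ solution on $(a,d]$. Normalize these solutions at a common point. By \eqref{ratio} they are consistent as $d\uparrow b$, and they define a nondecreasing $\psi$. The same identity gives uniqueness. Finally, if $\psi'(x)=0$, then $x$ minimizes $\psi'$, so $\psi''(x)=0$ and $(\G\psi)(x)\le-r\psi(x)<0$. This is impossible.
\end{proof}

Thus the smoothness assumption (A1) of \citet{AMR} holds in every model. The next two lemmas are our tools for refuting and for proving dominance.

\begin{lemma}\label{test}
Let $h\in\mathcal{D}_d$ be nonnegative and nondecreasing with $\G h\le0$, and put $g(x)=h(x\wedge d)$. Then $V=g$. If $h$ is $C^2$ near some $x<d$ and $(\Gh h)(x)>0$, then $\hat V(x)>V(x)$.
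\end{lemma}
\begin{proof}
The payoff is maximal on $[d,b)$, so nothing is gained by waiting beyond $\tau_d$. Up to that time $e^{-rt}h(X_t)$ is a supermartingale by \eqref{ito}. Hence $V=g$. For the second claim, stop $\hat X$ on leaving a small interval around $x$ on which $\Gh h>0$. By \eqref{ito} for $\hat X$, this yields more than $h(x)$.
\end{proof}

By a \emph{potential} we shall mean a function $h=R_rf$, where $f\in C_b(\I)$ is nonnegative and vanishes on $(a,c]$ for some $c\in\I$.

\begin{lemma}\label{penalty}
Let $X$ and $\hat X$ be any c\`adl\`ag strong Markov processes on $\I$, and let the resolvent of $X$ preserve $C_b(\I)$.
\begin{enumerate}
\item[(A)] If $e^{-\hat rt}h(\hat X_t)$ is a supermartingale for every potential $h$ of $X$, then $\hat V\le V$ for every payoff.
\item[(B)] If this holds for every nondecreasing potential, and the resolvent of $X$ preserves monotonicity, then $X$ dominates $\hat X$.
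\end{enumerate}
\end{lemma}
\begin{proof}
By monotone convergence we may assume that $g$ is bounded and vanishes near $a$. In (B) the truncations can be chosen nondecreasing. Let $v_n\ge0$ be the fixed point in $C_b$ of the contraction $v\mapsto nR_{r+n}(g\vee v)$. By the resolvent identity,
\[
v_n=R_r\big[n(g-v_n)^+\big].
\]
So $v_n$ is a potential, and it is nondecreasing in case (B). The strong Markov property at the first entrance into $\{v_n\le g\}$ shows that $v_n\le V$. Also $v_n\ge nR_{r+n}g\to g$ pointwise. For a stopping time $\tau$ of $\hat X$, Fatou's lemma now gives
\[
V(x)\ge\liminf_n\E_x\big[e^{-\hat r\tau}v_n(\hat X_\tau);\tau<\infty\big]\ge\E_x\big[e^{-\hat r\tau}g(\hat X_\tau);\tau<\infty\big].\qedhere
\]
\end{proof}

\section{A Volterra Equation for Excessive Functions}

For $y\le x$ define the positive continuous functions
\begin{equation}\label{AH}
A(x)=\tfrac12\sigma^2(x)\psi'(x),\qquad H(x,y)=r\psi(y)+\int\big(\psi(y)-\psi(z)\big)^+\nu(x,dz).
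\end{equation}
Define $\hat A$ and $\hat H$ in the same way from $\hat\sigma,\hat r,\hat\nu$, keeping the function $\psi$ of $X$. By \eqref{theta},
\[
H(x,x)=\theta(x)\psi(x),\qquad\hat H(x,x)=\hat\theta(x)\psi(x).
\]
Throughout, $\rho=\hat\sigma^2/\sigma^2$.

\begin{lemma}\label{volterra}
Let $h\in\mathcal{D}_d$ be a multiple of $\psi$ on $(a,c]$. Put $Q=h'/\psi'$, $w=-Q'$ and $f=-\G h$. Then on $(c,d)$
\begin{align}
f(x)&=A(x)w(x)+\int_c^xH(x,y)w(y)\,dy,\label{V1}\\
-(\Gh h)(x)&=\rho(x)f(x)-Q(x)(\Gh\psi)(x)+\int_c^x\big[\hat H(x,y)-\rho(x)H(x,y)\big]w(y)\,dy.\label{V2}
\end{align}
\end{lemma}
\begin{proof}
For $z\le x$ we have
\begin{equation}\label{rep}
h(z)=Q(x)\psi(z)+\int_c^x\big(\psi(z)\wedge\psi(y)\big)w(y)\,dy,
\end{equation}
because the two sides agree for $z\le c$ and have the same derivative in $z$. Moreover $h'=Q\psi'$ and $h''=Q\psi''-w\psi'$. Substitution into the generator gives
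\[
-(\Gh h)(x)=-Q(x)(\Gh\psi)(x)+\hat A(x)w(x)+\int_c^x\hat H(x,y)w(y)\,dy.
\]
For $\hat X=X$ this is \eqref{V1}. Subtracting $\rho(x)$ times \eqref{V1} gives \eqref{V2}.
\end{proof}

By Lemma \ref{basic}, these identities apply to every potential. They can also be used to construct payoffs. Take a piecewise continuous $w$ on $[c,d]$ and a constant $C$ such that $Q(x)=C-\int_c^xw\ge0$ on $[c,d]$. Set $h=C\psi$ on $(a,c]$ and $h'=Q\psi'$ on $[c,d]$. We call this nonnegative, nondecreasing member of $\mathcal{D}_d$ the function \emph{generated by} $(w,C)$. It satisfies $\G h\le0$ exactly when the right side of \eqref{V1} is nonnegative.

We shall use the following classical positivity principle twice.

\begin{lemma}\label{positive}
Let $A_0>0$ be continuous on $[c,d]$. Let $B(x,y)$ be continuous for $c\le y\le x\le d$ and nonincreasing in $x$. Then the continuous solution $p$ of
\[
A_0(x)p(x)+\int_c^xB(x,y)p(y)\,dy=1
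\]
is strictly positive.
\end{lemma}
\begin{proof}
We have $p(c)>0$. Suppose that $x_0$ is the first zero of $p$. Subtracting the equations at $x<x_0$ and at $x_0$ gives
\[
A_0(x)p(x)=\int_c^x\big[B(x_0,y)-B(x,y)\big]p(y)\,dy+\int_x^{x_0}B(x_0,y)p(y)\,dy\le\|B\|_\infty\int_x^{x_0}p(y)\,dy.
\]
Gronwall's inequality, applied backwards from $x_0$, forces $p=0$ on $[c,x_0]$. This is a contradiction.
\end{proof}

\begin{lemma}\label{partial}
\begin{enumerate}
\item[(A)] Under {\rm({\bf O})}, $y\mapsto\hat H(x,y)/H(x,y)$ is nonincreasing on $(a,x]$. Under {\rm({\bf H})}, so is $y\mapsto H(x',y)/H(x,y)$ for every $x'>x$.
\item[(B)] Assume {\rm({\bf H})}, and let $w$ solve \eqref{V1} with a continuous $f\ge0$. Then
\[
\int_c^tH(x,y)w(y)\,dy\ge0\qquad\text{whenever }c\le t\le x.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(A) Give the measure $d\psi$ an atom of size $\psi(a+)$ at $a$, and put $\kappa(x,a)=r$, $\hat\kappa(x,a)=\hat r$. Fubini's theorem yields
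\begin{equation}\label{average}
H(x,y)=\int_{[a,y)}\kappa(x,z)\,d\psi(z),
\end{equation}
and similarly for $\hat H$. Each ratio is thus the average of a nonincreasing function over $[a,y)$ with respect to $\kappa(x,z)d\psi(z)$. Such an average is nonincreasing in $y$.

(B) For $y\ge c$ let $p_y$ solve
\begin{equation}\label{resolvent}
A(x)p_y(x)+\int_y^xH(x,u)p_y(u)\,du=H(x,y),\qquad x\ge y.
\end{equation}
The Neumann series shows that $p_y(x)$ is jointly continuous. Substitution shows that the unique solution of \eqref{V1} is
\begin{equation}\label{solution}
w(x)=\frac{f(x)}{A(x)}-\int_c^xp_y(x)\frac{f(y)}{A(y)}\,dy.
\end{equation}
So far ({\bf H}) has not been used. Now divide \eqref{resolvent} by $H(x,y)$. By (A) the kernel $H(x,u)/H(x,y)$ is nonincreasing in $x$ for $u\ge y$, so $p_y>0$ by Lemma \ref{positive}. From \eqref{solution},
\[
\int_c^tH(x,y)w(y)\,dy=\int_c^t\frac{f(y)}{A(y)}\Big[H(x,y)-\int_y^tH(x,u)p_y(u)\,du\Big]dy.
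\]
Since $t\le x$, equation \eqref{resolvent} shows that the bracket is at least $A(x)p_y(x)>0$.
\end{proof}

Under ({\bf H}), formula \eqref{solution} gives $w\le0$ wherever $f=0$. A potential is therefore a convex function of $\psi$ on every interval where it is harmonic. This is the counterpart, in the presence of jumps, of the convexity property found by \citet{Alvarez}.

\section{The Comparison Theorem}

We can now prove our main result.

\begin{theorem}\label{main}
Let $X$ and $\hat X$ be two models, and consider the conditions
\[
\text{\rm(i)}\quad\Gh\psi\le0\ \text{ on }\I,\qquad\qquad
\text{\rm(ii)}\quad\frac{\hat\sigma^2}{\hat\theta}\le\frac{\sigma^2}{\theta}\ \text{ on }\I.
\]
\begin{enumerate}
\item[(A)] If $X$ dominates $\hat X$, then {\rm(i)} and {\rm(ii)} hold.
\item[(B)] Assume {\rm({\bf H})} and {\rm({\bf O})}. Then $X$ dominates $\hat X$ if and only if {\rm(i)} and {\rm(ii)} hold. If they hold and {\rm(i)} is an equality, then $\hat V\le V$ for every payoff, monotone or not.
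\end{enumerate}
\end{theorem}
\begin{proof}
(A) Condition (i) follows from Lemma \ref{test} with $h=\psi$ and arbitrary $d$.

To prove (ii), fix $x_0\in\I$ and a small $\eta>0$, and put $c=x_0-\eta$. Let $H_\eta$ and $\hat H_\eta$ be the averages of $H(x_0,\cdot)$ and $\hat H(x_0,\cdot)$ over $[c,x_0]$. Choose $0<k<H_\eta/A(x_0)$, and let $h$ be generated by
\[
w=\eta^{-1}\mathbf{1}_{(c,x_0)}-k\mathbf{1}_{(x_0,d)},\qquad C=1.
\]
Here $Q\ge0$ and $Q(x_0)=0$. The right side of \eqref{V1} is positive on $(c,x_0)$, and its right limit at $x_0$ is $H_\eta-kA(x_0)>0$. Hence $\G h\le0$ if $d>x_0$ is close enough to $x_0$. Dominance and Lemma \ref{test} give $\Gh h\le0$ on $(x_0,d)$. Letting $x\downarrow x_0$ in \eqref{V2} we obtain $k\hat A(x_0)\le\hat H_\eta$. Now let $k\uparrow H_\eta/A(x_0)$ and then $\eta\downarrow0$. The result is $\rho(x_0)H(x_0,x_0)\le\hat H(x_0,x_0)$, which is (ii).

(B) Assume (i) and (ii), and let $h=R_rf$ be a potential with $f=0$ on $(a,c]$. Fix $x>c$ and put
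\[
m(y)=\frac{\hat H(x,y)}{H(x,y)}-\rho(x),\qquad M(y)=\int_c^yH(x,u)w(u)\,du,\qquad c\le y\le x.
\]
By Lemma \ref{partial}, $m$ is nonincreasing and $M\ge0$. By (ii), $m(x)=\hat\theta(x)/\theta(x)-\rho(x)\ge0$. The integral in \eqref{V2} therefore equals
\[
\int_c^xm\,dM=m(x)M(x)-\int_c^xM\,dm\ge0.
\]
Consequently
\[
\Gh h\le Q\,\Gh\psi-\rho f
\]
on $(c,b)$. On $(a,c]$ this holds with equality, since there $h$ is a multiple of $\psi$.

If $h$ is nondecreasing, then $Q\ge0$ and (i) gives $\Gh h\le0$. Since $h$ is bounded and $C^2$, the process $e^{-\hat rt}h(\hat X_t)$ is a supermartingale. As ({\bf H}) implies ({\bf M}), Lemmas \ref{basic} and \ref{penalty}(B) show that $X$ dominates $\hat X$. If $\Gh\psi=0$, the sign of $Q$ is irrelevant and Lemma \ref{penalty}(A) applies.
\end{proof}

Theorem \ref{main} orders all the stopping problems at once without solving any of them. The only function that has to be computed is $\psi$. Condition (i) is the inequality by which \citet{AMR} compare threshold rules. Condition (ii) is invisible to threshold rules. As the proof of (A) shows, it comes from payoffs that rise, level off, and then rise again. At the level point the drift has no effect. Brownian variance offers a chance of reaching the next rise, while a jump puts at risk what has already been gained, and $\theta$ is the total rate of loss from discounting and jumps.

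We next show that ({\bf H}) describes exactly the kernels for which this criterion is valid.

\begin{theorem}\label{sharp}
Let $\nu$ and $r$ be as in section 2, and suppose that {\rm({\bf H})} fails. Then there are two models with kernel $\nu$, discount rate $r$, the same $\beta$, and volatilities $\hat\sigma\le\sigma$, such that $\Gh\psi=0$ and yet $X$ does not dominate $\hat X$. This pair satisfies {\rm({\bf O})}, {\rm(i)} and {\rm(ii)}.
\end{theorem}
\begin{proof}
We choose first $\psi$, then the volatility and the payoff, and the drift last.

There are $z_1<z_2<x_1<x_2$ such that $\kappa(x_2,\cdot)/\kappa(x_1,\cdot)$ is smaller at $z_1$ than at $z_2$. By right continuity there are disjoint intervals $J_i=[z_i,z_i+\varepsilon]\subset(a,x_1)$ such that the supremum of this ratio on $J_1$ is less than its infimum on $J_2$. Let $\chi$ be smooth and nondecreasing, zero on $(a,z_1]$, with $\chi'$ supported in $J_1\cup J_2$ and having positive integral on each interval.

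Take any model with kernel $\nu$ and rate $r$, for instance one in which $\tilde X$ is a diffeomorphic image of Brownian motion. Denote its coefficients and increasing solution by $\sigma_0,\beta_0,\psi_0$. Put $\psi=\psi_0+N\chi$ and define $H$ by \eqref{AH}. By \eqref{average}, for large $N$,
\[
\frac{H(x_2,z_2)}{H(x_1,z_2)}<\frac{H(x_2,x_1)}{H(x_1,x_1)}.
\]
Modify $\psi$ to the right of $x_1$ so that it is affine near $x_2$ and remains $C^2$ with $\psi'>0$. This does not affect the inequality. Fix $d\in(x_2,b)$ and choose $k$ with
\[
\frac{H(x_2,z_2)}{H(x_2,x_1)}<k<\frac{H(x_1,z_2)}{H(x_1,x_1)}.
\]

Put $c=z_2$ and
\[
w_0=\eta^{-1}\big(\mathbf{1}_{(c,c+\eta)}-k\mathbf{1}_{(x_1,x_1+\eta)}\big),\qquad M_0(x)=\int_c^xH(x,y)w_0(y)\,dy.
\]
By continuity of $H$ we can fix $\eta$ so small that $c+\eta<x_1$, $e:=x_1+2\eta<x_2$, $M_0>0$ on $[x_1,e]$, and $M_0(x_2)<0$. Let $w=w_0$ on $[c,e)$, and on $[e,d]$ let $w$ solve
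\[
A(x)w(x)+\int_e^xH(x,y)w(y)\,dy=-M_0(x).
\]
Here $A=\frac12\sigma^2\psi'$, and we choose a continuous $\sigma>0$, equal to $\sigma_0$ outside a compact subset of $(z_1,b)$, with two properties. First, it is so small on $[x_1,x_1+\eta]$ that $Ak/\eta\le M_0$ there. Second, it is so large on $[e,d]$ that $w(x_2)>0$. The latter is possible because, as $\min_{[e,d]}A\to\infty$, Gronwall's inequality gives $w\to0$ uniformly on $[e,d]$, so that $A(x_2)w(x_2)\to-M_0(x_2)>0$. With these choices the right side of \eqref{V1} is nonnegative on $(c,d)$ and zero on $(e,d)$.

Now define $\beta$ on $(a,d]$ by the equation $\G\psi=0$. It is continuous and equals $\beta_0$ on $(a,z_1]$. Extend it continuously so that it equals $\beta_0$ near $b$. The coefficients are unchanged near both boundaries, so we have a model. By Lemma \ref{basic} its increasing solution can be taken equal to $\psi$ on $(a,d]$.

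Let $h$ be generated by $(w,C)$ with $C$ large. Then $\G h\le0$, $(\G h)(x_2)=0$, and $h''(x_2)=-w(x_2)\psi'(x_2)<0$. Finally, obtain $\hat\sigma$ by lowering $\sigma$ at $x_2$, changing it only within the neighbourhood where $\psi''=0$. Then $\Gh\psi=0$, whereas
\[
(\Gh h)(x_2)=\tfrac12\big(\hat\sigma^2(x_2)-\sigma^2(x_2)\big)h''(x_2)>0.
\]
Lemma \ref{test} gives $\hat V(x_2)>V(x_2)$.
\end{proof}

The two models in Theorem \ref{sharp} have the same $\psi$. They therefore assign the same value to every rule $\tau_y$, and they have the same certainty equivalent growth rate $r\psi/\psi'$ in the sense of \citet{AMR}. Nevertheless, at $x_2$ immediate exercise is optimal in the more volatile model and strictly suboptimal in the less volatile one.

\section{Comparative Statics}

We now assume that the jumps have finite mean, and vary the risk while keeping $r$ and $\alpha$ fixed. Condition (i) of Theorem \ref{main} is then a consequence of the convexity of $\psi$, for which we first give a criterion.

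\begin{lemma}\label{convex}
If {\rm({\bf M})} holds and $rx-\alpha(x)$ is nondecreasing, then $\psi$ is convex.
\end{lemma}
\begin{proof}
For $y\le x$ put
\begin{align*}
B(x,y)&=\beta(x)-r(x-y)+\int(z\vee y-x)\,\nu(x,dz)\\
&=\alpha(x)-rx+ry+\int(y-z)^+\nu(x,dz).
\end{align*}
The first expression shows that $B$ is continuous, and the second that it is nonincreasing in $x$. Fix $c\in\I$. By Lemma \ref{positive} the solution of
\[
\tfrac12\sigma^2(x)p(x)+\int_c^xB(x,y)p(y)\,dy=r,\qquad x\ge c,
\]
is positive. Hence $h_c(x)=1+\int_c^{x\vee c}(x-y)p(y)\,dy$ is convex and $h_c\ge1$. The equation for $p$ says that $\G h_c=0$ on $(c,b)$. With $S_c=\inf\{t:X_t\le c\}$, formula \eqref{ito} gives, for $c<x<d$,
\[
h_c(x)=h_c(d)\,\E_x[e^{-r\tau_d};\tau_d<S_c]+\E_x[e^{-rS_c};S_c<\tau_d].
\]
Since $S_c\uparrow\infty$ as $c\downarrow a$, we obtain $h_c(x)/h_c(d)\to\psi(x)/\psi(d)$. Thus $\psi$ is a pointwise limit of convex functions on each $(a,d)$.
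\end{proof}

\begin{theorem}\label{tradeoff}
Assume that $X$ satisfies {\rm({\bf M})} and that $rx-\alpha(x)$ is nondecreasing. Let $\hat X$ be a model with the same $r$ and $\alpha$ and with $\hat\nu=s\nu$, where $0\le s\le1$. Assume also that either {\rm({\bf H})} holds or $\hat\sigma^2\ge s\sigma^2$ on $\I$. Then $X$ dominates $\hat X$ if and only if
\begin{equation}\label{exchange}
\frac{\hat\sigma^2(x)}{\sigma^2(x)}\le s+(1-s)\frac{r}{\theta(x)}\qquad\text{for all }x\in\I.
\end{equation}
If in addition $\I=(0,\infty)$ and $\alpha(x)=rx$, then \eqref{exchange} is also equivalent to $\hat V\le V$ for every payoff.
\end{theorem}
\begin{proof}
Since $\hat\theta=r+s(\theta-r)$, inequality \eqref{exchange} is condition (ii). It is necessary by Theorem \ref{main}(A).

Suppose that it holds. Then $\hat\sigma\le\sigma$, and by Lemma \ref{convex}
\[
(\Gh\psi)(x)=\tfrac12\big(\hat\sigma^2(x)-\sigma^2(x)\big)\psi''(x)-(1-s)\int\big[\psi(z)-\psi(x)-\psi'(x)(z-x)\big]\nu(x,dz)\le0.
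\]
If $\I=(0,\infty)$ and $\alpha(x)=rx$, then $\psi(x)=x$ by Lemma \ref{basic}, and equality holds. Under ({\bf H}), Theorem \ref{main}(B) completes the proof.

Suppose instead that $\rho\ge s$. Let $h$ be a potential, fix $x$, and put $D(z)=h(z)-Q(x)\psi(z)$. The strong Markov property gives $h(z)\ge h(y)\psi(z)/\psi(y)$ for $z\le y$, so $h/\psi$ is nonincreasing. It follows that $D(x)\ge0$ and $D(z)\ge D(x)\psi(z)/\psi(x)$ for $z\le x$. By \eqref{rep}, with $\rho=\rho(x)$, the integral in \eqref{V2} equals
\begin{align*}
(1-\rho)rD(x)-(\rho-s)\int\big(D(x)-D(z)\big)\nu(x,dz)
&\ge D(x)\big[(1-\rho)r-(\rho-s)(\theta(x)-r)\big]\\
&=D(x)\big[\hat\theta(x)-\rho\,\theta(x)\big]\ge0.
\end{align*}
We conclude as in the proof of Theorem \ref{main}(B).
\end{proof}

\begin{corollary}\label{split}
\begin{enumerate}
\item[(A)] Assume {\rm({\bf H})} and that $rx-\alpha(x)$ is nondecreasing. If $\hat X$ differs from $X$ only in that $\hat\sigma\le\sigma$, then $\hat V\le V$ and $\{\hat V>g\}\subseteq\{V>g\}$ for every nondecreasing payoff.
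\item[(B)] Let $X$ be any model with $\nu(x,(a,x))>0$ for some $x$. Let $\hat X$ have the same $r$ and $\sigma$, any drift, and $\hat\nu=s\nu$ with $s<1$. Then there is a bounded nondecreasing payoff for which $\hat V>V$ at some state.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (A) is the case $s=1$ of Theorem \ref{tradeoff}. In (B) we have $\hat\theta(x)<\theta(x)$, so (ii) fails. The payoff constructed in the proof of Theorem \ref{main}(A) is bounded.
\end{proof}

For threshold problems with convex $\psi$, volatility and jump intensity act in the same direction. Corollary \ref{split} shows that this parallel does not extend to general nondecreasing payoffs. No increase in the drift, however large, compensates the holder of every such claim for more frequent downward jumps. Additional Brownian variance does, and \eqref{exchange} states how much is needed.

\section{Two-Sided Jumps and Arbitrary Payoffs}

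When the jumps come from a L\'evy process, we can allow upward jumps, infinite activity and non-monotone payoffs. Let $\epsilon\in\{0,1\}$, put $\Delta h=h''-\epsilon h'$, and consider the process $Y$ on $\R$ with generator
\[
(\mathcal{L}_\sigma h)(y)=\tfrac12\sigma^2(y)\Delta h(y)+\mu h'(y)+\int\big[h(y+z)-h(y)-zh'(y)\mathbf{1}_{|z|<1}\big]\ell(z)\,dz.
\]
Here $\mu$ is a constant, $\ell$ is a L\'evy density, and $\sigma$ is positive and locally Lipschitz. We assume that $Y$ does not explode. The case $\epsilon=0$ is the arithmetic model. If $\epsilon=1$, then $e^Y$ is a geometric model whose expected growth rate
\[
\alpha=\mu+\int\big(e^z-1-z\mathbf{1}_{|z|<1}\big)\ell(z)\,dz
\]
does not depend on $\sigma$.

\begin{theorem}\label{twosided}
Assume that on each of $(-\infty,0)$ and $(0,\infty)$ the density $\ell$ is log-convex or identically zero. If $\epsilon=1$, assume also that $\alpha\le r$. Let two such models differ only in that $\hat\sigma\le\sigma$. Then $\hat V\le V$ for every continuous payoff.
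\end{theorem}
\begin{proof}
We may assume that $g$ is bounded. Freezing the volatilities outside $[-n,n]$ changes each value by at most $\|g\|_\infty\E_y[e^{-rT_n}]$, where $T_n$ is the exit time from $(-n,n)$. This tends to zero. So we may assume that $\sigma$ and $\hat\sigma$ are bounded and Lipschitz, and that $\inf\hat\sigma>\sigma_0$ for a constant $\sigma_0>0$. The resolvents then preserve $C_b(\R)$.

Let $Y^0$ be the L\'evy process with generator $\mathcal{L}_{\sigma_0}$, started at $0$, and write $\E[e^{i\xi Y^0_t}]=e^{t\Psi(\xi)}$. Since $|r-\Psi(\xi)|\ge r+\frac12\sigma_0^2\xi^2$, its $r$-resolvent has the form
\[
R^0k(y)=\int k(y+z)u(z)\,dz,\qquad u(z)=\frac1{2\pi}\int\frac{e^{-i\xi z}}{r-\Psi(\xi)}\,d\xi,
\]
with $u$ continuous.

\emph{Step 1: $u(z)^2\le u(z-t)u(z+t)$ whenever $z-t$ and $z+t$ lie in the same half-line.}
By reflection it suffices to treat the positive half-line. We approximate $Y^0$ by a continuous time random walk $Y^\delta$ on $\delta\mathbb{Z}$, where $\delta=2^{-n}$. Let $[z]$ denote $z$ rounded towards zero to this lattice. The walk makes jumps $[z]$ at rate $(\ell(z)+\delta e^{-|z|})dz$. It makes further jumps $\pm\delta$ at rates $\sigma_0^2/(2\delta^2)+\mu_\delta^\pm/\delta$, where
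\[
\mu_\delta=\mu-\tfrac12\epsilon\sigma_0^2-\int_{|z|<1}[z]\,\ell(z)\,dz.
\]
As $\delta|[z]|\le z^2$, dominated convergence gives $\delta\mu_\delta\to0$, and hence the characteristic exponent of $Y^\delta$ tends to $\Psi$. Thus $Y^\delta_T$ converges weakly to the law $ru(z)dz$, where $T$ is an independent exponential time of rate $r$.

Kill the walk at $T$ and let $p_j$ be the probability that its next step is $j\delta$. The sequence $(p_j)_{j\ge1}$ is positive and log-convex. Indeed, sums and integrals of log-convex sequences are log-convex, and so is a log-convex sequence whose first term has been increased. Let $e_i$ be the expected number of visits of the killed walk to $-i\delta$ before it first becomes positive. The defective law of the first strict ascending ladder height is
\[
b_j=\sum_{i\ge0}e_i\,p_{i+j},\qquad j\ge1,
\]
which is again positive and log-convex.

The renewal sequence $v_0=1$, $v_n=\sum_{j=1}^nb_jv_{n-j}$ is then log-convex. This is a theorem of \citet{dBE}. It follows by induction from $v_0v_2-v_1^2=b_2$ and the identity
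\[
b_{n+1}\big(v_{n+2}v_n-v_{n+1}^2\big)=\sum_{j=1}^n\big(v_{n+1}v_{n-j}-v_nv_{n+1-j}\big)\big(b_{n+2}b_j-b_{n+1}b_{j+1}\big).
\]
Splitting the visits to $j\delta$ according to the running maximum shows that $\mathbb{P}(Y^\delta_T=j\delta)$ is proportional to $\sum_{i\ge0}e_iv_{i+j}$ for $j\ge0$. It is therefore log-convex in $j\ge0$.

Let $\varphi\ge0$ be continuous with compact support in $(0,\infty)$. Then $z\mapsto\E[\varphi(Y^\delta_T-z)]$ is log-convex on $\{0,\delta,2\delta,\dots\}$. Letting $\delta\downarrow0$ gives the asserted inequality for $z\mapsto\int\varphi(t')u(z+t')dt'$ at dyadic points. Concentrating $\varphi$ at $0$ and using the continuity of $u$ completes the step.

\emph{Step 2: $\Gamma=u''+\epsilon u'$ is a finite signed measure of total mass zero, nonnegative away from $0$.}
By Step 1, $u$ is convex on each half-line. Being integrable, it is nondecreasing on the left and nonincreasing on the right. Moreover
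\[
2u(0)-u(z)-u(-z)\le\frac{2}{\pi\sigma_0^2}\int\frac{1-\cos\xi z}{\xi^2}\,d\xi=\frac{2|z|}{\sigma_0^2},
\]
so $u'(0\pm)$ are finite. Hence $u'$ is integrable and of bounded variation, and $\Gamma$ is finite with total mass zero. Its nonnegativity is clear on $(-\infty,0)$, and also on $(0,\infty)$ if $\epsilon=0$.

Let $\epsilon=1$. Then $e^{-rt+Y^0_t}$ is a supermartingale, and optional stopping at the first passage above $z>0$ gives
\[
ru(z+1)\le\mathbb{P}(Y^0_T>z)\le e^{-z}.
\]
Thus $\bar u(z)=e^zu(z)$ is bounded on $(0,\infty)$. It is convex by Step 1, and therefore nonincreasing. Consequently $e^zu'=\bar u'-\bar u$ is nondecreasing, which means that $\Gamma\ge0$ on $(0,\infty)$.

\emph{Step 3: comparison of potentials.}
By Step 2, $R^0$ maps $C_b$ into $C_b^2$, and
\[
\Delta R^0k=\Lambda k,\qquad(\Lambda k)(y)=\int_{z\ne0}\big(k(y+z)-k(y)\big)\Gamma(dz).
\]
Put $\omega=\frac12(\sigma^2-\sigma_0^2)$ and $\hat\omega=\frac12(\hat\sigma^2-\sigma_0^2)$, so that $0<\hat\omega\le\omega$. For a nonnegative $f\in C_b$, the equation $k-\omega\Lambda k=f$ can be written as
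\[
k=\frac{f+\omega\int_{z\neq0}k(\cdot+z)\,\Gamma(dz)}{1+\omega\,\Gamma(\R\setminus\{0\})}.
\]
Since $\omega$ is bounded, the right side is a contraction of the nonnegative functions in $C_b$. So there is a solution $k\ge0$. The function $h=R^0k\in C_b^2$ satisfies $(r-\mathcal{L}_{\sigma_0})h=k$, and hence $(r-\mathcal{L}_\sigma)h=k-\omega\Lambda k=f$. By It\^o's formula $h=R_rf$, the resolvent being that of $Y$. Finally,
\[
(r-\mathcal{L}_{\hat\sigma})h=k-\hat\omega\Lambda k=\Big(1-\frac{\hat\omega}{\omega}\Big)k+\frac{\hat\omega}{\omega}f\ge0.
\]
Lemma \ref{penalty}(A) now applies.
\end{proof}

Theorem \ref{twosided} applies to every L\'evy density that is completely monotone on each half-line. Some restriction on the shape of $\ell$ is unavoidable. Suppose that the conclusion holds for two constants $\hat\sigma<\sigma$ and all large $r$. Take $g=R_rf$ with $f\ge0$ smooth and compactly supported. Then $V=g$, so $(\mathcal{L}_{\hat\sigma}-r)g\le0$, and hence $R_r\Delta f=\Delta g\ge0$ off the support of $f$. At such points $r^2R_r\Delta f(y)\to\int\Delta f(y+z)\ell(z)dz$ as $r\to\infty$. It follows that $\ell''+\epsilon\ell'\ge0$ away from $0$ in the sense of distributions. Normally distributed jumps violate this condition.

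\section{Explicit Illustrations}

\subsection{Arithmetic Dynamics}

Let $\I=\R$, let $\alpha$ and $\sigma$ be constants, and let $X$ jump down by an integrable amount $Z>0$ at rate $\lambda>0$. Then $\psi(x)=e^{kx}$, where $k$ is the positive root of
\[
\tfrac12\sigma^2k^2+\alpha k+\lambda\E\big[e^{-kZ}-1+kZ\big]=r.
\]
Put $L=\E[1-e^{-kZ}]$, so that $\theta=r+\lambda L$. Consider a second model with the same $r$, $\alpha$ and $Z$, and with $\hat\lambda\le\lambda$. If $Z$ has a decreasing hazard rate, Theorem \ref{tradeoff} shows that $X$ dominates $\hat X$ exactly when
\[
\frac{\hat\sigma^2}{r+\hat\lambda L}\le\frac{\sigma^2}{r+\lambda L}.
\]
For an arbitrary law of $Z$ the same equivalence holds among the models with $\hat\sigma^2/\sigma^2\ge\hat\lambda/\lambda$.

\subsection{Geometric Dynamics}

Let $\I=(0,\infty)$, with expected growth rate $\alpha x$, $\alpha\le r$, and volatility $\sigma x$. Let a jump destroy a fraction $Z\in(0,1)$ of the state. Then $\psi(x)=x^k$, where $k\ge1$ solves
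\begin{equation}\label{root}
\tfrac12\sigma^2k(k-1)+\alpha k+\lambda\E\big[(1-Z)^k-1+kZ\big]=r.
\end{equation}
The preceding criterion applies with $L=\E[1-(1-Z)^k]$, the hazard rate now being that of $-\ln(1-Z)$. It is decreasing, for example, when $Z$ has a Beta law with first parameter at most one.

If $\alpha=r$, then $k=1$ and $L=\E[Z]$, and the criterion governs all continuous payoffs. Suppose that $r=0.05$ and $Z$ is uniform, and that the jump intensity rises from $0.1$ to $0.2$. No perpetual claim loses value if and only if the variance rises by a factor of at least $0.15/0.10$. A volatility of $20\%$ must thus rise to about $24.5\%$.

We finally show that, without ({\bf H}), volatility can accelerate exercise even when the parameters are constant and $\psi$ is strictly convex. Fix any $\sigma,\lambda>0$ and let $Z=\frac12$. Treat $(r,k)$ as parameters, with $\alpha$ determined by \eqref{root}. Then
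\[
A(x)=\tfrac12\sigma^2kx^{k+1},\qquad H(x,y)=ry^k+\lambda\big(y^k-(x/2)^k\big)^+.
\]
Consider the integral equation \eqref{resolvent} with $y=1$ at the limiting values $(r,k)=(0,1)$. We have $p_1(1)>0$, $H(2,1)=0$, and $H(2,u)>0$ for $u>1$. The equation at $x=2$ therefore rules out $p_1\ge0$ on $[1,2]$, and so $p_1(x^*)<0$ for some $x^*\in(1,2]$. Take a continuous $f\ge0$, not identically zero, supported in a sufficiently short interval $[1,1+\varepsilon]$. Then $f(x^*)=0$, and \eqref{solution} with $c=1$ gives $w(x^*)>0$.

The solution $w$ depends continuously on $(r,k)$, uniformly on $[1,3]$. Let $h\in\mathcal{D}_3$ be generated by $(w,C)$ with $C$ fixed and large. Since $\psi''=0$ at $k=1$, we have
\[
h''(x^*)=Q(x^*)\psi''(x^*)-w(x^*)\psi'(x^*)<0
\]
for all $(r,k)$ near $(0,1)$. Choose a small $r>0$ and then $k>1$ so close to $1$ that $0<\alpha<r$. By Lemma \ref{test}, for the payoff $h(x\wedge3)$ it is optimal to stop at $x^*$ under volatility $\sigma$, and strictly better to wait under every smaller positive volatility.

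\section{Conclusions}

For spectrally negative jump diffusions satisfying the hazard rate conditions ({\bf H}) and ({\bf O}), the comparison of stopping values over all nondecreasing payoffs reduces to two inequalities involving a single function $\psi$. Condition ({\bf H}) is necessary for this reduction to hold for all drifts and volatilities. The jump risk adjusted discount rate, first introduced to match one exercise threshold, turns out to determine the trade-off between variance and jump intensity. For L\'evy jumps with a density log-convex on each half-line, monotonicity in volatility extends to two-sided jumps and to all continuous payoffs.

Two questions remain. For kernels that are not ordered as in ({\bf O}), Theorem \ref{main} gives only necessary conditions for dominance. For two-sided jumps there is a gap between the log-convexity that we have shown to be sufficient and the convexity condition that we have shown to be necessary.

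\end{document}
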